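# Nested Cesàro Means of 2-generalized Hybrid Mappings and Equilibrium Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a 2-generalized hybrid self-mapping, with a fixed point, of a closed convex subset of a Hilbert space. Its Cesàro means $M_nx$ converge weakly to a fixed point $Px$. We study the nested means $M_{m_n}(M_nx)$ and show that they converge weakly for all such $S$ and $x$ if and only if $m_n=o(n)$. In particular, $M_n(M_nx)$ can fail to converge weakly, even for the resolvent of an equilibrium function. We also bound the distance from $Px$ to the weak cluster points by a multiple of the distance from $x$ to the fixed point set. For $m_n=\lceil n^a\rceil$, the best constant is $0$ if $a<1$, $1/2$ if $1<a<2$, and $1$ if $a>2$. For nonexpansive mappings it is $1/2$ for every $a>1$.

*2020 Mathematics Subject Classification.* 47H25, 47H09, 47H05.

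*Keywords.* 2-generalized hybrid mapping; nonspreading mapping; nonlinear ergodic theorem; equilibrium problem; Hilbert space.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $S:C\to C$, let $F(S)$ be the fixed point set and put

$$M_nx=\frac1n\sum_{k=0}^{n-1}S^kx,\qquad d(x)=\operatorname{dist}(x,F(S)).$$

With all inequalities required for all $x,y\in C$, the mapping $S$ is called:

(i) *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$;

(ii) *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$;

(iii) *nonspreading* if $2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|Sy-x\|^2$;

(iv) *2-generalized hybrid* if, for some real numbers with $a_0+a_1+a_2=b_0+b_1+b_2=1$,

$$\sum_{l=0}^2a_l\|S^lx-Sy\|^2\le\sum_{l=0}^2b_l\|S^lx-y\|^2.\tag{1}$$

Property (ii) implies (i) and (iii), and each of these implies (iv). Taking $x=f\in F(S)$ in (1) gives $\|Sy-f\|\le\|y-f\|$.

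Baillon [1] proved that $M_nx$ converges weakly to a fixed point $Px$ when $S$ is nonexpansive and $F(S)\ne\emptyset$. Brézis and Browder [5] allowed more general weights, and Maruyama, Takahashi and Yao [10] extended Baillon's theorem to the class (iv). The convergence need not be strong; see Krengel and Lin [9]. Recently, Bauschke and Tung showed that it need not be strong for firmly nonexpansive mappings [3] or for alternating projections [4].

In their algorithm for split equilibrium problems, Zhao, Liang and Liu [12] use one Cesàro mean inside another:

$$v_n=(1-\beta_n)u_n+\beta_nM_nu_n,\qquad y_n=(1-\alpha_n)u_n+\alpha_nM_nv_n.\tag{2}$$

Their algorithm converges with the help of a shrinking projection. This suggests a question about the averaging itself:

*Does the nonlinear ergodic theorem hold for nested means? If it does not, how far can they move away from $Px$?*

We consider $M_{m_n}M_nx=M_{m_n}(M_nx)$ with arbitrary outer lengths $m_n$. If $M_nx\to Px$ strongly, then the nested means also converge to $Px$. This covers the setting of Kobayasi and Miyadera [8], where orbits starting at a mean are used as a tool. The examples of [3] have only one fixed point, so their nested means converge weakly too, by Theorem 3.1(c) below. We know of no earlier treatment of the general case.

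We show that the answer changes at two scales, $m_n\approx n$ and $m_n\approx n^2$. Weak convergence is lost at the first scale, already for firmly nonexpansive mappings. This strengthens the failure of strong convergence found in [3]. Between the two scales, the optimal bound for the distance from $Px$ to a weak cluster point is $d(x)/2$. Beyond the second scale it remains $d(x)/2$ for nonexpansive mappings, but becomes $d(x)$ for nonspreading mappings. The precise statement is Corollary 3.4. At the two critical scales we obtain bounds but not the exact constants. Section 4 treats (2) with constant coefficients in $(0,1)$.

## 2. Preliminaries and lemmas

We write $\rightharpoonup$ for weak convergence. As in [3], we use a Gaussian curve in $L^2(\mathbb R)$, namely $\gamma(u)(t)=(2/\pi)^{1/4}\exp(-(t-u)^2)$. It is smooth and satisfies

$$\langle\gamma(u),\gamma(u')\rangle=\exp\big(-(u-u')^2/2\big),\qquad\|\gamma(u)-\gamma(u')\|\le|u-u'|,$$

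and $\gamma(u)\rightharpoonup0$ as $u\to\infty$.

**Lemma 2.1** ([10]). *If $S:C\to C$ is 2-generalized hybrid and $F(S)\neq\emptyset$, then for each $x\in C$ the sequence $M_nx$ converges weakly to a point $Px\in F(S)$.*

**Lemma 2.2** (see [2]). *Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator $A$. For $\mu>0$, the Yosida approximation $A_\mu:H\to H$ is monotone and $\mu^{-1}$-Lipschitz, vanishes at the zeros of $A$, and satisfies $A_\mu v\in A(v-\mu A_\mu v)$. If $B:H\to H$ is monotone and continuous, then $(I+B)^{-1}$ is firmly nonexpansive and defined on all of $H$.*

The mapping $(I+B)^{-1}$ is the resolvent of the monotone equilibrium function $(x,y)\mapsto\langle Bx,y-x\rangle$. Monotonicity of $A$ also gives, for $g\in A\zeta$,

$$\langle A_\mu v-g,v-\zeta\rangle\ge\mu\langle A_\mu v-g,A_\mu v\rangle\ge-\mu\|g\|^2/4.\tag{3}$$

The next lemma adapts the standard arguments of [5, 10]. A *weight* is a finitely supported probability vector $\omega$ on $\mathbb Z$ that vanishes at negative integers. Put $V(\omega)=\sum_i|\omega_i-\omega_{i-1}|$ and $K=|a_1|+2|a_2|+|b_1|+2|b_2|$.

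**Lemma 2.3.** *In the setting of Lemma 2.1, let $x_i=S^ix$ and $z_\omega=\sum_i\omega_ix_i$.*

(a) *If $y\in C$ and $\|x_i-y\|,\|x_i-Sy\|\le D$ for all $i$, then $\|z_\omega-Sy\|^2\le\|z_\omega-y\|^2+KV(\omega)D^2$.*

(b) *If $V(\omega^n)\to0$, then $z_{\omega^n}\rightharpoonup Px$.*

(c) *$\lim_i\|x_i-Px\|\le d(x)$.*

*Proof.* Apply (1) to $(x_i,y)$ and average with weights $\omega_i$. Shifting the index by $l$ changes each average by at most $lV(\omega)D^2$. Subtracting $\sum_i\omega_i\|x_i-z_\omega\|^2$ from both sides gives (a).

Let $f\in F(S)$. Both $\|x_i-f\|$ and $\|x_i-Px\|$ are nonincreasing, so $\langle x_i-Px,f-Px\rangle$ converges. By Lemma 2.1,

$$\langle x_i-Px,f-Px\rangle\to0.\tag{4}$$

Hence $\lim\|x_i-Px\|^2+\|f-Px\|^2=\lim\|x_i-f\|^2\le\|x-f\|^2$, which proves (c).

Finally, let $f\in C$ be a weak cluster point of $z_{\omega^n}$. Since $\|z-Sy\|^2-\|z-y\|^2$ is affine in $z$, part (a) gives $\|f-Sy\|\le\|f-y\|$ for all $y\in C$. Taking $y=f$ shows that $f\in F(S)$. As $\max_i\omega_i^n\to0$, averaging (4) gives $\|f-Px\|^2=0$. □

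We next construct resolvents that follow prescribed curves. A *stage* is a finite family of continuous, piecewise $C^1$ curves from $[0,1]$ into the closed unit ball of $H$.

**Lemma 2.4.** *Let $\Xi_1,\Xi_2,\dots$ be stages such that, wherever the derivatives exist:*

(C1) *$\langle\xi'(s)-\tilde\xi'(t),\xi(s)-\tilde\xi(t)\rangle\le0$ for $\xi,\tilde\xi\in\Xi_j$;*

(C2) *$\langle\xi'(s),\xi(s)-\zeta\rangle\le0$ for $\xi\in\Xi_j$, whenever $\zeta=0$ or $\zeta$ lies on a curve of a later stage.*

*Given $\varepsilon>0$, there are positive integers $\Lambda_j$ with the following property. For any integers $N_j\ge\Lambda_jN_{j-1}$, where $N_0=1$, there is a monotone Lipschitz operator $B:H\to H$ with $B0=0$ such that $S=(I+B)^{-1}$ satisfies*

$$\|S^ky-\xi(k/N_j)\|^2\le\|y-\xi(0)\|^2+2^{-j}\varepsilon^2\tag{5}$$

*for all $j\ge1$, $\xi\in\Xi_j$, $\|y\|\le1$ and $0\le k\le N_j$.*

*Proof.* Put $\varepsilon_j=2^{-j}\varepsilon^2$, and let $L_j\geq1$ be a Lipschitz constant for the curves of $\Xi_j$. The pairs $(\xi(s),-\xi'(s))$ with $\xi\in\Xi_j$, together with the pairs $(\zeta,0)$ from (C2), form a monotone set. Let $B_j$ be the Yosida approximation of a maximal monotone extension, with parameter $\mu_j=\varepsilon_j/(2L_j^2)$. Choose $\Lambda_j\ge8/(\mu_j\varepsilon_j)+4L_j^2/\varepsilon_j$ and set

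$$B=\sum_{j\ge1}\frac{B_j}{N_j},\qquad\tau_j=\sum_{i>j}\frac1{\mu_iN_i}.$$

Then $N_j\tau_j\le\sum_{i>j}(\mu_i\Lambda_i)^{-1}\le\varepsilon_j/8$ for $j\ge0$. Thus $B$ is monotone and Lipschitz, $B0=0$, and $S$ preserves the unit ball.

Fix $\xi\in\Xi_j$ and write $N=N_j$. Use (3) for the terms $i\le j$, and $\|B_iv\|\le1/\mu_i$ for $i>j$. For $\|v\|\le1$ and almost every $t$, this gives

$$2\langle Bv,v-\xi(t)\rangle\ge\frac1N\frac d{dt}\|v-\xi(t)\|^2-\frac{\mu_jL_j^2}{2N}-4\tau_j.\tag{6}$$

Let $y_k=S^ky$ and $\xi_k=\xi(k/N)$. For $v=y_{k+1}$ we have $Bv=y_k-v$. If $k/N\le t\le(k+1)/N$, the left side of (6) equals

$$\|y_k-\xi_k\|^2-\|v-\xi_k\|^2-\|y_k-v\|^2+2\langle y_k-v,\xi_k-\xi(t)\rangle,$$

which is at most $\|y_k-\xi_k\|^2-\|v-\xi_k\|^2+L_j^2/N^2$. Averaging (6) over this interval yields

$$\|y_{k+1}-\xi_{k+1}\|^2\le\|y_k-\xi_k\|^2+\frac{L_j^2}{N^2}+\frac{\mu_jL_j^2}{2N}+4\tau_j\le\|y_k-\xi_k\|^2+\frac{\varepsilon_j}N.$$

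Summation proves (5). □

Our last lemma uses the classical method of proving Kirszbraun's theorem; compare Minty [11]. Call $\Gamma\subset H\times H$ *nonspreading* if $2\|v-v'\|^2\le\|v-u'\|^2+\|v'-u\|^2$ for all $(u,v),(u',v')\in\Gamma$. Nonexpansive sets are defined in the same way.

**Lemma 2.5.** *Let $\Gamma$ be nonspreading and let $\Gamma_0\subset\Gamma$ be nonempty and nonexpansive. There is a nonexpansive mapping $U:H\to H$ whose graph contains $\Gamma_0$ and whose graph together with $\Gamma$ forms a nonspreading set.*

*Proof.* By Zorn's lemma it suffices, given $y\in H$, to find $w$ such that $(y,w)$ can be added to both sets. Consider the triples $(u,v,g)$ with either $(u,v)\in\Gamma_0$ and $g=0$, or $(u,v)\in\Gamma$ and $g=v-u$. The conditions on $w$ are exactly

$$f_{u,v,g}(w):=\|w-v-g\|^2-\|y-u-g\|^2-2\|g\|^2\le0.$$

Any two triples satisfy

$$\|v+g-v'-g'\|^2-\|u+g-u'-g'\|^2\le2\|g\|^2+2\|g'\|^2-2\langle g,g'\rangle.\tag{7}$$

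Indeed, for two triples of the first kind this is nonexpansiveness. In the other cases, expanding the squares gives the nonspreading inequality.

Take finitely many triples, indexed by $\iota$, and let $w$ minimize $\max_\iota f_\iota$. Then $w=\sum\nu_\iota(v_\iota+g_\iota)$ for a probability vector $\nu$ supported on the indices attaining the maximum. The variance identity and (7) give

$$\max_\iota f_\iota(w)=\sum_\iota\nu_\iota f_\iota(w)\le\sum_{\iota,\iota'}\nu_\iota\nu_{\iota'}\big(\|g_\iota\|^2+\|g_{\iota'}\|^2-\langle g_\iota,g_{\iota'}\rangle\big)-2\sum_\iota\nu_\iota\|g_\iota\|^2=-\Big\|\sum_\iota\nu_\iota g_\iota\Big\|^2.$$

So the closed balls $\{f_\iota\le0\}$ have the finite intersection property, and weak compactness completes the proof. □

From now on, $(m_n)$ is a sequence of positive integers, and we study

$$z_n=M_nx,\qquad w_n=M_{m_n}z_n.\tag{8}$$

## 3. The main results

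We first prove the upper bounds and then show that they cannot be improved.

**Theorem 3.1.** *Let $S:C\to C$ be 2-generalized hybrid with $F(S)\ne\emptyset$. Let $x\in C$, and let $w$ be a weak cluster point of the sequence $(w_n)$ in (8).*

(a) *For all $k$ and $n$, $\|S^kz_n-z_n\|\le\sqrt{8Kk/n}\,d(x)$. In particular, $w_n\rightharpoonup Px$ if $m_n=o(n)$.*

(b) *If $m_n=o(n^2)$, or if $S$ is nonexpansive, then $\|w-Px\|\le d(x)/2$.*

(c) *For every $(m_n)$, we have $w\in F(S)$ and $\|w-Px\|\le d(x)$.*

*Proof.* Translate so that $Px=0$. Put $x_i=S^ix$, $R=\|x\|$ and $r=\lim\|x_i\|\le d(x)$. The proof has four steps.

**Step (I): Proof of (a) and (c).** All the points $x_i$ and $S^kz_n$ lie within $d(x)$ of the fixed point nearest to $x$. Lemma 2.3(a), with $V(\omega)=2/n$ and $D=2d(x)$, gives

$$\|S^{k+1}z_n-z_n\|^2\le\|S^kz_n-z_n\|^2+8Kd(x)^2/n.$$

This proves (a). The bound in (c) follows from $\|w_n\|\le\|z_n\|\le r+o(1)$.

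Take a subsequence of $(w_n)$ converging weakly to $w$. If $m_n$ is bounded along it, then $w=0$ by (a). Otherwise we may assume $m_n\to\infty$ along it. Lemma 2.3(a), applied to the orbit of $z_n$ with $y=w$, then gives $Sw=w$ in the limit.

**Step (II): An inequality for moving averages.** Put $\bar a=a_1+2a_2$, $\bar b=b_1+2b_2$ and $c=\bar a-\bar b$. Fix $\varepsilon>0$ and a smooth probability density $\psi$ with compact support in $(0,1)$ and $\int_0^1|\psi-1|\le\varepsilon$. Let $\psi_n(t)=n^{-1}\psi(t/n)$.

Fix also an integer $N\ge0$. For $y\in C$ with $\|y\|\le R$, define

$$\Phi_i(y)=\begin{cases}\|x_i-y\|^2,&i\ge N,\\ r^2+\|y\|^2,&i<N,\end{cases}\qquad W_n(s,y)=\sum_{i\in\mathbb Z}\psi_n(i-s)\Phi_i(y).$$

Consider the expression $\sum_la_l\Phi_{i+l}(Sy)-\sum_lb_l\Phi_{i+l}(y)$. It is nonpositive for $i\ge N$ by (1), and for $i\le N-3$ because $\|Sy\|\le\|y\|$. For the two remaining indices it is at most

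$$E_i(y)=\sum_{l:\,i+l\ge N}\Big[(a_l-b_l)(\|x_{i+l}\|^2-r^2)-2\langle x_{i+l},a_lSy-b_ly\rangle\Big].$$

Multiply by $\psi_n(i-s+\bar b)$ and sum over $i$. Taylor's formula gives

$$\sum_la_l\psi_n(t-l)=\psi_n(t-\bar a)+O(n^{-3}),$$

and similarly for the $b_l$. Only $O(n)$ indices contribute. Hence, uniformly in $s\in\mathbb R$ and $y$,

$$W_n(s+c,Sy)\le W_n(s,y)+O(n^{-2})+\sum_{i=N-2}^{N-1}\psi_n(i-s+\bar b)E_i(y).\tag{9}$$

For large $n$, the last sum vanishes for all $s\ge0$. If $S$ is nonexpansive, we take $a_1=b_0=1$ and the other coefficients zero. Then $c=1$, and the term $O(n^{-2})$ is absent.

For $s\ge0$ let $g_n(s)=\sum_i\psi_n(i-s)x_i$. These coefficients have total mass $1+O(1/n)$ and variation $O(1/n)$. Uniformly in $s\ge0$ and $y$, we therefore have

$$W_n(s,y)=r^2+\|y\|^2-2\langle g_n(s),y\rangle+o(1),\tag{10}$$

$$g_n(s)\rightharpoonup0,\qquad\|g_n(s)\|\le r+o(1),\qquad\|g_n(0)-z_n\|\le\varepsilon R+o(1).\tag{11}$$

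The weak convergence is uniform because Lemma 2.3(b) applies along every sequence $s_n\ge0$.

**Step (III): Proof of (b) when $c\ge0$.** Under either hypothesis of (b), iterating (9) gives

$$W_n(ck,S^kz_n)\le W_n(0,z_n)+o(1)$$

uniformly for $k<m_n$. Write $y=S^kz_n$ and $g=g_n(ck)$. By (10) and (11),

$$\|y\|^2-2\langle g,y\rangle\le-\|z_n\|^2+2\varepsilon R^2+o(1).$$

Since $\|y\|\le\|z_n\|$, it follows that

$$\|y-g/2\|^2=\|y\|^2-\langle g,y\rangle+\|g\|^2/4\le r^2/4+\varepsilon R^2+o(1).$$

Average over $k<m_n$. The averages of $g_n(ck)$ tend weakly to zero, so $\|w\|^2\le r^2/4+\varepsilon R^2$. Now let $\varepsilon\to0$.

**Step (IV): Proof of (b) when $c<0$.** Let $J=\lceil n/|c|\rceil$. Apply (9) with $s=cj$ and $y=x_{q+j}$, sum over $0\le j<J$, and average over $0\le q<n$.

By Lemma 2.3(b), $n^{-1}\sum_qx_{q+j}\rightharpoonup0$ uniformly in $j$. Also, $\sum_{j<J}\psi_n(i-cj+\bar b)\le(1+1/|c|)\max\psi$. Therefore

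$$\frac1n\sum_qW_n(cJ,x_{q+J})\le\frac1n\sum_qW_n(0,x_q)+K'(\|x_N\|^2-r^2)+o(1),$$

where $K'$ does not depend on $N$.

Since $cJ\le-n$, the left side involves only $\Phi_i$ with $i<0$, and so it is $2r^2+o(1)$. By (10) and (11), the average on the right is at most $2r^2-2\|z_n\|^2+2\varepsilon R^2+o(1)$. Let $n\to\infty$, then $N\to\infty$, then $\varepsilon\to0$. We obtain $z_n\to0$, so $w=0$. □

The next construction moves an orbit through infinitely many orthogonal subspaces, an idea familiar from Genel and Lindenstrauss [6] and Hundal [7]. The additional task here is to control the orbits that start at its Cesàro means.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\lambda=\limsup m_n/n>0$. Let $0<h<c_0\min\{1,\sqrt\lambda\}$ if $\lambda<\infty$, and $0<h<1/2$ if $\lambda=\infty$. Then there are a monotone Lipschitz operator $B$ on $\ell^2$ with $B0=0$ and a unit vector $x$ such that, for $S=(I+B)^{-1}$, the sequence $(w_n)$ does not converge weakly and has a weak cluster point $w$ with*

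$$\|w-Px\|\ge h\ge h\,d(x).$$

*Proof.* Fix a small $\varepsilon>0$. In Steps (I) and (II) we construct a separable Hilbert space $E$, unit vectors $\mathbf a,\mathbf b\in E$, and two stages $\{X_1,Y_1\}$ and $\{X_2,Y_2\}$ in $E\oplus\mathbb Re$, where $\|e\|=1$. They will have the following properties.

(G1) $X_1$ runs in $E$ from $\mathbf a$ to $\mathbf b$, $X_2\equiv\mathbf b$, $Y_2(0)=Y_1(1)$, and $\|Y_1(0)-\int_0^1X_1\|\le\varepsilon$.

(G2) Every point of these curves has nonnegative inner products with $\mathbf a$ and $e$.

(G3) Both stages satisfy (C1). Both satisfy the inequality in (C2) for $\zeta=Y_2(1)$ and for $\zeta\in\mathbb R_+\mathbf b+\mathbb R_+e$. The first also satisfies it for all $\zeta$ on $Y_2$.

The curves start in the unit ball, and the case $\zeta=0$ of (G3) keeps them there.

**Step (I): The curves for $\lambda<\infty$.** Take $E=\mathbb R^3$, and write

$$[p,q,\varphi,\eta]=2^{-1/2}\big((p,q\cos\varphi,q\sin\varphi)+\eta e\big).$$

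Let $\phi(t)=1-\exp(-t)$, so that $\phi'=1-\phi$. There are absolute constants $\rho\in(1/2,1)$ and $t_0\in(0,1)$ with

$$\int_0^1(\cos\phi(t),\sin\phi(t))\,dt=\rho\,(\cos\phi(t_0),\sin\phi(t_0)).$$

Put $\kappa=(1-\rho)/4$, $t_1=1-t_0$ and $\tau=\min\{\lambda/3,t_1\}$. Define

$$X_1(t)=[1,1,\phi(t),0],\qquad Y_1(t)=\Big[1-\kappa t,\ \rho+\kappa t,\ \phi(t+t_0),\ \frac{\kappa\min\{t,\tau\}}{\sqrt\tau}\Big]\quad(t\le t_1\text{ for }Y_1).$$

Let $Y_1$ be constant on $[t_1,1]$, and let $X_2\equiv X_1(1)$ and $Y_2\equiv Y_1(1)$. Then (G1) and (G2) hold, with $Y_1(0)=\int_0^1X_1$.

To check (G3), regard each $\zeta$ as a point with zero velocity. All points at rest have angle $\phi(1)$. For two points with coordinates $[p,q,\varphi,\eta]$ and $[\tilde p,\tilde q,\tilde\varphi,\tilde\eta]$, put $\delta=\varphi-\tilde\varphi$. Twice the inner product in (C1) equals $Q_1+Q_2$, where

$$Q_1=(p-\tilde p)(p'-\tilde p')+(q-\tilde q)(q'-\tilde q')+(\eta-\tilde\eta)(\eta'-\tilde\eta'),$$

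$$Q_2=(q'\tilde q+q\tilde q')(1-\cos\delta)+q\tilde q(\varphi'-\tilde\varphi')\sin\delta.$$

If both points move, then $\varphi'-\tilde\varphi'=-\delta$. If only the first moves, then $\delta\le0$ and $\varphi'=1-\varphi\ge-\delta$. If neither moves, then $\delta=0$. In all cases $(\varphi'-\tilde\varphi')\sin\delta\le-\delta\sin\delta$. Since $q'\le q/2$, $\tilde q'\le\tilde q/2$ and $|\delta|<1$, we get

$$Q_2\le q\tilde q(1-\cos\delta-\delta\sin\delta)\le0.$$

The term $Q_1$ vanishes unless one point, say the first, is on the moving part of $Y_1$. Suppose the second is also on $Y_1$. Then each summand of $Q_1$ is nonpositive, because $-p$, $q$ and $\eta$ are nondecreasing concave functions of $t$. Otherwise $\tilde p=\tilde q$, $\tilde\eta\ge0$ and $\tilde p'=\tilde q'=\tilde\eta'=0$, so

$$Q_1\le-\kappa(p-q)+\eta\eta'\le-2\kappa^2+\kappa^2<0.$$

This proves (G3). In this case put $h_*=\kappa\sqrt{\tau/8}$. Then $h_*\ge c_0\min\{1,\sqrt\lambda\}$ with $c_0=\kappa\sqrt{\min\{1/3,t_1\}/8}$.

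**Step (II): The curves for $\lambda=\infty$.** Take $E=\mathbb Rv\oplus L^2(\mathbb R)$ with $\|v\|=1$, and let $L\ge\sqrt{2\pi}/\varepsilon^2$. Put $\mathbf b=(v+\gamma(L))/\sqrt2$ and $\mathbf b^*=(v-\gamma(L))/\sqrt2$. Define

$$X_1(t)=\frac{v+\gamma(Lt)}{\sqrt2},\quad Y_1\equiv\frac v{\sqrt2},\quad X_2\equiv\mathbf b,\quad Y_2(t)=\frac12\Big(\mathbf b+\cos\frac{\pi t}2\,\mathbf b^*+\sin\frac{\pi t}2\,e\Big).$$

Property (G1) follows from $\|\int_0^1\gamma(Lt)\,dt\|^2\le\sqrt{2\pi}/L$. All points are nonnegative combinations of $v$, $e$ and values of $\gamma$, which gives (G2).

In each stage, distances are unchanged when both parameters are shifted equally, so (C1) holds with equality. The norms are constant along all four curves. Each $\zeta$ relevant to the first stage has $L^2$-component in $\mathbb R_+\gamma(L)$, and $\langle\gamma'(Lt),\gamma(L)\rangle\ge0$. Each $\zeta$ relevant to the second stage satisfies $\zeta\perp\mathbf b^*$ and $\langle\zeta,e\rangle\ge0$, so $\langle Y_2'(t),\zeta\rangle\ge0$. This proves (G3). In this case put $h_*=1/2$.

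**Step (III): Construction of $S$.** Let $H=\mathbb Re\oplus E_1\oplus E_2\oplus\cdots\cong\ell^2$, where the $E_i$ are copies of $E$. Block $i$ consists of four stages:

1. the copy of $\{X_1,Y_1\}$ in $E_i\oplus\mathbb Re$;
2. the copy of $\{X_2,Y_2\}$;
3. two constant curves at the endpoints of the second stage;
4. the single curve $\cos(\pi t/2)\,\mathbf b_i+\sin(\pi t/2)\,\mathbf a_{i+1}$.

List the blocks in order. For each of the first two stages, the projection of any later point onto $E_i\oplus\mathbb Re$ is among the points covered by (G3). The third stage imposes no condition. The fourth is a uniform circular motion. Every later point is orthogonal to $\mathbf b_i$ and, by (G2), has nonnegative inner product with $\mathbf a_{i+1}$. So (C1) and (C2) hold, and Lemma 2.4 supplies the integers $\Lambda_j$.

We choose the durations $N_j$ successively, always with $N_j\ge\Lambda_jN_{j-1}$. Let $T$ be the total duration before block $i$, and let $\Lambda$ be the integer attached to its second stage. Choose a sufficiently large $n_i>iT$ with

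$$m_{n_i}\ge2\tau n_i\quad\text{if }\lambda<\infty,\qquad m_{n_i}\ge i(1+\Lambda)n_i\quad\text{if }\lambda=\infty.$$

Give the first two stages the durations $n_i-T$ and $\Lambda(n_i-T)$. Give the third a duration that is at least $m_{n_i}$ and at least $i$ times the total duration before it. Let $n_i'$ be the time at which it ends. The fourth duration is any admissible integer.

Let $S$ be the resulting resolvent and take $x=\mathbf a_1$.

**Step (IV): Two separated subsequences.** By (5), the orbit of $x$ stays within $\varepsilon$ of the path formed by the curves $X_1$, $X_2$, $\mathbf b_i$ and the quarter circles. This path is orthogonal to $e$. Hence $|\langle S^kx,e\rangle|\le\varepsilon$ for all $k$, and $|\langle Px,e\rangle|\le\varepsilon$.

By (G1) and $T/n_i\to0$, the mean $z_{n_i}$ is within $2\varepsilon+o(1)$ of the $i$-th copy of $Y_1(0)$. Apply (5) to the first three stages of block $i$. For $k<m_{n_i}$, the point $S^kz_{n_i}$ is within $3\varepsilon+o(1)$ of the corresponding point on the path that follows $Y_1$, then $Y_2$, and then rests.

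The $e$-coordinate of this path is nonnegative. If $\lambda<\infty$, it equals $2h_*$ for $k\ge\tau n_i$. If $\lambda=\infty$, it equals $h_*$ for $k\ge(1+\Lambda)n_i$. In both cases,

$$\liminf_i\langle w_{n_i},e\rangle\ge h_*-3\varepsilon.$$

On the other hand, $z_{n_i'}$ and $S^{n_i'}x$ are both within $\varepsilon+o(1)$ of $\mathbf b_i$. As $S$ is nonexpansive, their orbits remain within $2\varepsilon+o(1)$ of each other. Thus

$$\limsup_i\langle w_{n_i'},e\rangle\le3\varepsilon.$$

Choose $\varepsilon$ with $6\varepsilon<h_*$ and $4\varepsilon<h_*-h$. Then $(w_n)$ does not converge weakly, and every weak cluster point $w$ of $(w_{n_i})$ satisfies $\langle w-Px,e\rangle\ge h$. □

Beyond the scale $n^2$, the bound in Theorem 3.1(c) is attained. Inequality (12) below, with the spacing condition that gives it, is a variant of [3, Lemma 5.4]. In [3] the steps are square summable, whereas our construction requires that they are not.

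**Theorem 3.3.** *Suppose $\limsup m_n/n^2=\infty$. Then there are a nonspreading mapping $S:\ell^2\to\ell^2$ with $S0=0$ and a unit vector $x$ such that $Px=0$, $d(x)=1$, and a subsequence of $(w_n)$ converges strongly to a unit vector.*

*Proof.* We work in $H=L^2(\mathbb R)\oplus\mathbb Re$, where $\|e\|=1$, and proceed in four steps.

**Step (I): The sequences.** Put $k_1=0$. Successively choose $n_i\ge\max\{2,ik_i\}$ with $m_{n_i}\ge i^2n_i^2$, and define

$$k_{i+1}=k_i+m_{n_i},\qquad t_k=in_i^2+k-k_i\quad\text{for }k\in I_i:=[k_i,k_{i+1})\cap\mathbb Z.$$

For $i>1$, take $n_i$ so large that also $t_{k_i}\ge2t_{k_i-1}$. Let

$$\delta_k=\frac1{2\sqrt{t_k}},\qquad u_k=\sum_{j<k}\delta_j,\qquad x_k=\gamma(u_k).$$

Since $t_{k+1}\ge t_k+1$, we have $\delta_{k+1}^{-1}\ge\delta_k^{-1}+2\delta_{k+1}$. For $k\le l$, put $D=u_{l+1}-u_{k+1}$ and $s=D\delta_k$. Then $\delta_l^{-1}\ge\delta_k^{-1}+2D$, so $D\delta_l\le s/(1+2s)$. Using $\exp t\le1/(1-t)$ for $t<1$, we get

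$$\exp(D\delta_l)+\exp(-D\delta_k)\le\frac{1+2s}{1+s}+\frac1{1+s}=2.\tag{12}$$

On each block $I_i$, define

$$\theta_{k_i}=0,\qquad\theta_k^+=\theta_k+\frac{\delta_k^2}{16}\cos\theta_k,\qquad\theta_{k+1}=\theta_k^+\quad\text{if }k+1\in I_i.$$

These angles lie in $[0,\pi/2)$, their increments decrease within a block, and

$$\cos\theta_k^+\ge(1-\delta_k^2/16)\cos\theta_k\ge\exp(-\delta_k^2/8)\cos\theta_k.\tag{13}$$

Put $y_k=\cos\theta_k\,x_k+\sin\theta_k\,e$ and $y_k^+=\cos\theta_k^+\,x_{k+1}+\sin\theta_k^+\,e$. Finally, let

$$\Gamma_0=\{(0,0)\}\cup\{(y_k,y_k^+):k\ge0\},\qquad\Gamma=\Gamma_0\cup\{(x_k,x_{k+1}):k\ge0\}.$$

All nonzero vectors here have norm one, so the nonexpansive and nonspreading inequalities involving $(0,0)$ hold.

**Step (II): $\Gamma_0$ is nonexpansive.** We need $\langle y_k^+,y_l^+\rangle\ge\langle y_k,y_l\rangle$ for $k<l$. If $k$ and $l$ lie in one block, write

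$$\langle y_k,y_l\rangle=\cos(\theta_l-\theta_k)-\cos\theta_k\cos\theta_l\,(1-\langle x_k,x_l\rangle).$$

On passing to $y_k^+,y_l^+$, the difference of the angles decreases and stays nonnegative. Each of the three factors in the last term also decreases. This gives the inequality.

If $k$ and $l$ lie in different blocks, then $\delta_l^2\le\delta_k^2/2$ and $D\ge\delta_l$. The product of the $e$-coordinates does not decrease. For the $L^2$-components, (13) bounds the ratio of the old inner product to the new one by

$$\exp\Big(\frac{\delta_k^2+\delta_l^2}8-D(\delta_k-\delta_l)-\frac{(\delta_k-\delta_l)^2}2\Big)\le\exp\frac{5\delta_l^2-3\delta_k^2}8\le1.$$

**Step (III): $\Gamma$ is nonspreading.** Let $(\xi,\xi^+)$ and $(\zeta,\zeta^+)$ be nonzero pairs of $\Gamma$, of either kind, with indices $k\le l$. We need

$$\langle\xi^+,\zeta\rangle+\langle\xi,\zeta^+\rangle\le2\langle\xi^+,\zeta^+\rangle.$$

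This holds for the $e$-components, which are nonnegative and do not decrease within a pair. For the $L^2$-components, divide by the inner product of those of $\xi^+$ and $\zeta^+$. By (13), the left side is then at most

$$\exp\big(D\delta_l-\tfrac38\delta_l^2\big)+\exp\big(-D\delta_k-\tfrac38\delta_k^2\big),$$

which is at most $2$ by (12).

**Step (IV): The nested means.** Let $U$ be given by Lemma 2.5. Define $Sx_k=x_{k+1}$, and $Sy=Uy$ at all other points. Then $S$ is nonspreading and $S0=0$. Take $x=x_0$.

We have $\sum_{k\in I_i}\delta_k^2\ge\frac14\log(1+i)$. Hence $u_k\to\infty$, $x_k\rightharpoonup0$ and $Px=0$. Lemma 2.3(c) and $S0=0$ give $d(x)=1$. Moreover,

$$\|z_{n_i}-y_{k_i}\|=\|z_{n_i}-x_{k_i}\|\le\frac{2k_i}{n_i}+n_i\delta_{k_i}\le\frac2i+\frac1{2\sqrt i}.$$

As a mean of distinct unit vectors, $z_{n_i}$ lies in the open unit ball. This ball is invariant under $U$, and $S=U$ on it. Therefore

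$$\|S^jz_{n_i}-y_{k_i+j}\|=\|U^jz_{n_i}-U^jy_{k_i}\|\to0$$

uniformly for $0\le j<m_{n_i}$. If also $j\ge m_{n_i}/\sqrt i$, then

$$\frac\pi2\ge\theta_{k_i+j}\ge\frac{\cos\theta_{k_i+j}}{16}\sum_{k=k_i}^{k_i+j-1}\delta_k^2\ge\frac{\cos\theta_{k_i+j}}{64}\log(1+\sqrt i).$$

Thus $y_{k_i+j}\to e$ uniformly for these $j$, whose proportion tends to one. Consequently $w_{n_i}\to e$. □

For a class $\mathcal K$ of mappings, let $\Delta_{\mathcal K}$ be the least constant such that

$$\|w-Px\|\le\Delta_{\mathcal K}\,d(x)$$

for all $H$ and $C$, all $S\in\mathcal K$ with a fixed point, all $x\in C$, and all weak cluster points $w$ of $(w_n)$. The resolvents in Theorem 3.2 are firmly nonexpansive, hence both nonexpansive and nonspreading. The three theorems therefore give the following result.

**Corollary 3.4.** *Let $\mathcal K$ be the class of 2-generalized hybrid mappings or the class of nonspreading mappings.*

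(a) *The nested means $M_{m_n}M_nx$ converge weakly for all $S\in\mathcal K$ with a fixed point and all $x$ if and only if $m_n=o(n)$. In that case $\Delta_{\mathcal K}=0$.*

(b) *If $\limsup m_n/n=\infty$ and $m_n=o(n^2)$, then $\Delta_{\mathcal K}=1/2$.*

(c) *If $\limsup m_n/n^2=\infty$, then $\Delta_{\mathcal K}=1$.*

*For the classes of nonexpansive and of firmly nonexpansive mappings, (a) remains true, and $\Delta_{\mathcal K}=1/2$ whenever $\limsup m_n/n=\infty$.*

**Remark 3.5.** Suppose $0<\lambda=\limsup m_n/n<\infty$. For nonexpansive mappings we may take $K=1$, and Theorems 3.1 and 3.2 give

$$c_0\min\{1,\sqrt\lambda\}\le\Delta_{\mathcal K}\le\min\{1/2,\sqrt{8\lambda}\}.$$

So the order $\sqrt\lambda$ is sharp as $\lambda\to0$, although the exact constant is not determined here. If $0<\limsup m_n/n^2<\infty$, our results give only $1/2\le\Delta_{\mathcal K}\le1$ for the nonspreading and 2-generalized hybrid classes.

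## 4. Example

We finish by showing that the relaxation in (2) does not restore the ergodic theorem.

**Example 4.1.** Fix $\alpha,\beta\in(0,1)$ and put $R=4/\min\{\beta,1-\beta\}$. Let $(x_k)$ be the sequence from the proof of Theorem 3.3 for $m_n=n^3$, and let $z_n=n^{-1}\sum_{k<n}x_k$.

We saw that $\|z_{n_i}\|\to1$. If $n=k_{i+1}$, then $t_k\le2n$ and $\delta_k\ge(8n)^{-1/2}$ for $k<n$. Along these $n$,

$$\|z_n\|^2\le\frac1n\sum_{j\in\mathbb Z}\exp\Big(-\frac{j^2}{16n}\Big)\to0.$$

In $L^2(\mathbb R)\oplus\mathbb R^2$, put $u=(0,R,0)$ and prescribe

$$\begin{cases}Su=(x_0,0,0),\\ S(x_k,0,0)=(x_{k+1},0,0),&k\ge0,\\ S(0,0,\eta)=(0,0,\eta),&0\le\eta\le1,\\ S(\xi,s,0)=(0,0,\|\xi\|),&\|\xi\|\le1,\ 2\le s\le R-2.\end{cases}$$

Split the domain according to whether the second coordinate is $0$, lies in $[2,R-2]$, or is $R$. The mapping is nonexpansive on each part; on the first, this uses that $(\delta_k)$ decreases and $\|x_k\|=1$. Different parts are at distance at least $2$, and all values lie in the unit ball. By Kirszbraun's theorem, $S$ extends to a nonexpansive mapping of the whole space.

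Now take $u_n=u$, $\alpha_n=\alpha$ and $\beta_n=\beta$ in (2). Then

$$v_n=\Big(\beta\frac{n-1}nz_{n-1},\ (1-\beta)R+\frac{\beta R}n,\ 0\Big).$$

For large $n$, the last rule applies to $v_n$, and $Sv_n$ is a fixed point. The third coordinate of $y_n$ is therefore $\alpha\beta(1-1/n)^2\|z_{n-1}\|$. Its lower limit is $0$ and its upper limit is $\alpha\beta$, so $(y_n)$ does not converge weakly.

This does not contradict the convergence theorem of [12], where $u_n$ is updated by resolvent steps and shrinking projections.
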